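# Minimax rates for sparse covariance matrices with heavy-tailed data missing by an arbitrary mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the estimation of a $p\times p$ covariance matrix with row sparsity $s$ from $n$ samples, when each variable is missing with probability at most $\varepsilon$ by an arbitrary mechanism. Suppose that all one-dimensional projections have bounded fourth moment, $p$ is large, $s^2\log p\le n$, and $3\le s\le p^\gamma$ with $\gamma<1/2$. We prove that the minimax risk under the spectral norm has the exact order $s\sqrt{(\log p)/n}+\min\{1,\sqrt{s\varepsilon}\}$. Exact orders are also obtained under the Frobenius and matrix $l_1$ norms, and for every moment order $q\ge4$. The upper bounds come from a pilot estimator based on convex imputation. Estimators that treat each pair of variables separately can lose a power of $s$. Finally, a polynomial-time version attains the spectral and Frobenius rates in the fourth moment case when $s^2(\log p)/n\le\varepsilon\le1/s$.

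**Keywords:** sparse covariance matrix; missing not at random; heavy tails; pilot estimator; minimax rate

**Mathematics Subject Classification:** 62H12, 62C20, 62D10

## 1. Introduction

Consider i.i.d. copies $X_1,\dots,X_n$ of a random vector $X\in\mathbb R^p$ with covariance matrix $\Sigma=(\sigma_{uv})$. Throughout, $n,p\ge2$ and
$$\lambda:=\sqrt{(\log p)/n}\le1 .$$
For sub-Gaussian $X$ and at most $s$ nonzero entries in each row of $\Sigma$, Bickel and Levina [1] obtained the spectral norm rate $s\lambda$ by thresholding, and Cai and Zhou [2] proved its optimality. Avella-Medina et al. [3] noticed that thresholding needs only a *pilot estimator*, that is, a matrix within $C\lambda$ of $\Sigma$ in every entry. They constructed such estimators under a fourth moment condition.

For incomplete data, let $S_{iu}=1$ if $X_{iu}$ is observed and $S_{iu}=0$ otherwise, and put
$$n^*_{uv}=\sum_{i=1}^nS_{iu}S_{iv},\qquad \hat\varepsilon=1-\min_u n^*_{uu}/n .$$
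Cai and Zhang [4] proved the rate $s\sqrt{(\log p)/\min n^*_{uv}}$ for sub-Gaussian data. Li and Wang [5] extended it to heavy-tailed data through generalized pilot estimators. Both papers require the data to be missing completely at random, as does Abdalla [6] for unstructured matrices.

That requirement is delicate under heavy tails, because a few extreme values can carry much of a covariance, and these may be the ones that go unrecorded. Without it, a pairwise pilot estimator can have bias $\sqrt{\hat\varepsilon}$ in every entry, and the usual analysis of thresholding gives an additional error $s\sqrt{\hat\varepsilon}$.

Several works allow informative missingness or contamination. Ma et al. [7] and Verchand et al. [8] let a small fraction of the samples be missing not at random, and [8] treats unstructured Gaussian covariance matrices. Bhattacharyya et al. [9] considered Gaussian data under a known censoring rule. Chen et al. [10] and Abdalla and Zhivotovskiy [11] allowed a small fraction of corrupted samples, whereas every sample may be incomplete in our problem. The closest models are the cellwise ones of Loh and Tan [12] and Lounici and Pacreau [13]. In particular, [12] gives the entrywise error $\lambda+\varepsilon$ for pairwise estimators with Gaussian data. We are not aware of a minimax rate for row-sparse covariance matrices under heavy tails in such a model.

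We impose no condition on the missing mechanism and use the following moment condition.

**Assumption 1.1.** *For some $q\ge4$, $\ \mathbb E|\langle X-\mathbb EX,z\rangle|^q\le1$ for every unit vector $z$.*

Any other known bound reduces to 1 by scaling. The assumption then covers the multivariate $t_\nu$ distributions with $\nu>q$ and bounded $\|\Sigma\|_2$. It is stronger than the coordinatewise condition in [3, 5], and Remark 4.2 shows that the weaker condition does not give our rates. For an integer $s\le p$, the parameter space is
$$\mathcal H(s)=\Big\{\Sigma:\ \max_v\sum_{u=1}^p\min\{1,|\sigma_{uv}|/\lambda\}\le s\Big\}.$$
It contains all covariance matrices with at most $s$ nonzero entries per row. When the variances lie between positive constants, it is the class of [4, 5] up to a constant factor in $s$.

Our goal is the minimax risk when each variable is missing with probability at most $\varepsilon$. For $q=4$ and under the conditions of Theorem 4.1, its order is as follows.

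| Loss | Order of the minimax risk |
|---|---|
| spectral norm | $s\lambda+\min\{1,\ s^{1/2}\sqrt\varepsilon\}$ |
| Frobenius norm divided by $\sqrt p$ | $\sqrt s\,\lambda+\sqrt\varepsilon$ |
| matrix $l_1$ norm | $s\lambda+\min\{\sqrt s,\ s^{5/6}\sqrt\varepsilon\}$ |

In this range, spectral consistency is possible exactly when $s\lambda\to0$ and $s\varepsilon\to0$, while every pairwise estimator needs $s^{4/3}\varepsilon\to0$. Moreover, the spectral and $l_1$ norms, which share one rate in [2, 4, 5], now have different rates.

Section 2 constructs the pilot estimator, and Section 3 derives rates in probability for all missing patterns at once. Section 4 proves the minimax rates and the lower bound for pairwise estimators. Section 5 gives a polynomial-time estimator. The empirical process inequality that avoids a logarithmic loss at $q=4$ is proved in the Appendix.

We write $\|A\|_2$ for the spectral norm, $\|A\|_1$ for the largest absolute column sum, $\|A\|_f=p^{-1/2}\|A\|_F$, and $\circ$ for the entrywise product. Vector norms are $|z|_1$ and $|z|_2$. For $y\in\mathbb R^n$, put $|y|_{n,r}=(n^{-1}\sum_i|y_i|^r)^{1/r}$. Unless stated otherwise, constants depend only on $q$.

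## 2. Imputed pilot estimator

For $1\le j\le p$, define
$$\rho_j(\varepsilon)=\min\big\{1,\ j^{\frac{q-2}{2q-2}}\varepsilon^{1-2/q}\big\}.$$
In this section and the next, $\rho_j$ means $\rho_j(\hat\varepsilon)$.

**Definition 2.1.** *Let $\mathcal B$ be the set of symmetric $p\times p$ matrices $A$ such that*

*(i) $|a_{uv}|\le\lambda+m_{uv}+m_{vu}$ for some matrix $M=(m_{uv})$ with nonnegative entries whose rows have Euclidean norm at most $\rho_1$;*

*(ii) for each $j$, the absolute values of any $j$ entries in one row of $A$ sum to at most $j\lambda+\sqrt j\rho_j$.*

*Let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$.*

This norm does not increase when entries decrease in absolute value, and $\|A\|_{\mathcal B}\le\max|a_{uv}|/\lambda$. Equality holds for complete data, so the bound $\|\tilde\Sigma-\Sigma\|_{\mathcal B}\le C$ extends the pilot property of [3].

We first describe the estimator for centered $X$. For an $n\times p$ matrix $Y$, define the norm
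$$N(Y)=\max\left\{\max_u|Ye_u|_{n,q},\ \ \max_{I\subseteq\{1,\dots,n\}}\ \sup_{z\ne0}\frac{|\mathbf 1_I\circ Yz|_{n,4/3}}{(|I|/n)^{3/4-1/q}|z|_2+\lambda|z|_1}\right\}.$$
Clip every observed value to $[-T,T]$, where $T=\lambda^{-2/q}$. Fill in the missing cells so as to minimize $N$, call the completed matrix $Y$, and set
$$\tilde\Sigma=Y^\top Y/n.\tag{2.1}$$
This is a convex problem, although it has exponentially many constraints. Fitting a regular data set to the observations follows the resilience idea of [14, 15].

For an unknown mean, apply (2.1) to the $\lfloor n/2\rfloor$ vectors $(X_{2i}-X_{2i-1})/2$ and double the result. These vectors are centered, satisfy Assumption 1.1 and have covariance $\Sigma/2$. The quantities $\lambda^2$ and $\hat\varepsilon$ grow by a factor of at most 3. Hence the proofs in this section need only treat centered $X$ with $\lambda\le2$.

**Theorem 2.1.** *Suppose Assumption 1.1 holds. There is a function $\Lambda$ of the complete sample such that*
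$$\|\tilde\Sigma-\Sigma\|_{\mathcal B}\le\Lambda\quad\text{for every missing pattern,}$$
*and $\mathbb P\{\Lambda>C_0L^2\}\le C_0p^{-L}$ for all $L\ge1$.*

The proof rests on the next lemma, which is proved in the Appendix.

**Lemma 2.1.** *Let $U_1,\dots,U_n\in\mathbb R^p$ be independent, with $m_4^4:=\mathbb E\max_vn^{-1}\sum_iU_{iv}^4<\infty$. For $\tau\ge0$, put $\Phi(z)=n^{-1}\sum_i(|\langle U_i,z\rangle|-\tau)_+^{4/3}$. Then, for every $\mathcal Z\subseteq\{|z|_1\le1\}$ and an absolute constant $C$,*
$$\mathbb E\sup_{z\in\mathcal Z}\Phi(z)\le C\sup_{z\in\mathcal Z}\mathbb E\Phi(z)+C\Big(m_4\sqrt{\log(2p)/n}\Big)^{4/3}.$$

We also use a consequence of the concentration inequality for self-bounding functions [16, Theorem 6.12]. If the $\xi_i$ are independent and $Z=\sup_f\sum_if(\xi_i)$ over a countable class of functions with values in $[0,b]$, then
$$\mathbb P\{Z>2\mathbb EZ+2bx\}\le e^{-x},\qquad x>0.\tag{2.2}$$

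**Lemma 2.2.** *Let $X$ be centered and satisfy Assumption 1.1. Let $U$ be the complete data matrix clipped to $[-T,T]$. For $L\ge1$, with probability at least $1-Cp^{-L}$,*
$$\max_{u,v}|(U^\top U/n-\Sigma)_{uv}|\le CL\lambda\qquad\text{and}\qquad N(U)\le CL .$$

*Proof.* We have $\mathbb P\{|X_{iu}|>T\}\le\lambda^2$ and $T\le C\lambda^{-1/2}$. Hölder's inequality gives
$$\mathbb E|X_{iu}X_{iv}-U_{iu}U_{iv}|\le\sqrt2\lambda,\qquad\|X_{iu}-U_{iu}\|_{L_{4/3}}\le\lambda.\tag{2.3}$$
Each $U_{iu}U_{iv}$ has variance at most 1 and is bounded by $C/\lambda$. The first claim follows from Bernstein's inequality and a union bound.

Since $T^q=n/\log p$, (2.2) gives
$$\mathbb P\big\{\max_u|Ue_u|_{n,q}^q>2+2(L+1)\big\}\le p^{-L}.$$
This controls the first part of $N(U)$. Integrating it gives $m_4\le C$.

For the second part and an integer $k\ge0$, put
$$a_k=\lambda2^{k(3/4-1/q)},\qquad\mathcal Z_k=\{|z|_1\le1,\ |z|_2\le a_k\},\qquad\tau_k=\lambda2^{3k/4}.$$
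Let $\Phi_k$ be the function in Lemma 2.1 with $\tau=\tau_k$. For $z\in\mathcal Z_k$, we have $\mathbb P\{|\langle X_i,z\rangle|>\tau_k\}\le2^{-k}$. By Hölder's inequality and (2.3),
$$\big\|(|\langle U_i,z\rangle|-\tau_k)_+\big\|_{L_{4/3}}\le a_k2^{-k(3/4-1/q)}+\lambda=2\lambda .$$
Thus Lemma 2.1 gives $\mathbb E\sup_{\mathcal Z_k}\Phi_k\le C\lambda^{4/3}$.

On $\mathcal Z_k$ we have $|\langle U_i,z\rangle|\le T\theta_k$, where $\theta_k=\min\{1,\sqrt p\,a_k\}$. Applying (2.2) with $x=(L+2)\theta_k^{-1}\log p$ shows that
$$\sup_{\mathcal Z_k}\Phi_k\le CL\lambda^{4/3}\tag{2.4}$$
fails with probability at most $p^{-(L+2)/\theta_k}$.

Let $k_0$ be the first $k$ with $a_k\ge1$. As $a_{k+1}\ge\sqrt2a_k$, at most $2+\log_2p$ indices $k\le k_0$ have $\theta_k=1$. Over the other indices, $1/\theta_k$ grows geometrically as $k$ decreases. Hence (2.4) holds for all $k\le k_0$ with probability at least $1-Cp^{-L}$.

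On this event, if $k\le k_0$, $|I|\le2^{-k}n$ and $z\in\mathcal Z_k$, then
$$|\mathbf 1_I\circ Uz|_{n,4/3}\le\tau_k2^{-3k/4}+\Phi_k(z)^{3/4}\le CL\lambda.$$
By homogeneity, for every $z$,
$$|\mathbf 1_I\circ Uz|_{n,4/3}\le CL\max\{\lambda|z|_1,\ 2^{-k(3/4-1/q)}|z|_2\}.$$
Given $I$, take the largest $k\le k_0$ with $|I|\le2^{-k}n$. Either $2^{-k}<2|I|/n$, or $k=k_0$ and the first term of the maximum dominates. In both cases the required bound follows. □

*Proof of Theorem 2.1.* The matrix $U$ is a feasible completion, so $N(Y)\le N(U)$. Put $D=Y-U$, $W=Y+U$ and $t=2N(U)$. Then $N(D),N(W)\le t$, and
$$\tilde\Sigma-U^\top U/n=(R+R^\top)/2,\qquad R=D^\top W/n.\tag{2.5}$$
We may assume $\hat\varepsilon>0$, since otherwise $D=0$. Column $u$ of $D$ is supported on $I_u=\{i:S_{iu}=0\}$, and $|I_u|\le\hat\varepsilon n$. Therefore
$$|De_u|_{n,r}\le t\hat\varepsilon^{1/r-1/q},\qquad 1\le r\le q.\tag{2.6}$$

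We first bound the rows of $R$. For every $z$,
$$|e_u^\top Rz|\le|De_u|_{n,4}\,|\mathbf 1_{I_u}\circ Wz|_{n,4/3}\le t^2(\rho_1|z|_2+\lambda|z|_1).\tag{2.7}$$
The choice $z_v=\operatorname{sign}(R_{uv})(|R_{uv}|-t^2\lambda)_+$ gives
$$\sum_v(|R_{uv}|-t^2\lambda)_+^2\le t^4\rho_1^2.\tag{2.8}$$

Next we bound the columns. Let $z$ have $j$ entries equal to $\pm1$ and all others zero. Put $\alpha=\min\{1,j^{q/(2q-2)}\hat\varepsilon\}$, so that $\rho_j=\alpha^{1-2/q}$. Let $I=\{i:|W_{iv}|>t\alpha^{-1/q}\}$ if $\alpha<1$, and let $I$ contain all indices if $\alpha=1$. In both cases $|I|\le\alpha n$. The indices in $I$ contribute to $|z^\top Re_v|$ at most
$$|\mathbf 1_I\circ We_v|_{n,4}\,|\mathbf 1_I\circ Dz|_{n,4/3}\le t^2(\sqrt j\rho_j+j\lambda).$$
When $\alpha<1$, (2.6) bounds the contribution of the other indices by
$$t\alpha^{-1/q}|Dz|_{n,1}\le t^2\alpha^{-1/q}j\hat\varepsilon^{1-1/q}=t^2\sqrt j\rho_j .$$

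These two bounds, (2.7) and (2.8) show that $(R+R^\top)/2\in2t^2\mathcal B$. We can therefore take
$$\Lambda=8N(U)^2+\lambda^{-1}\max_{u,v}|(U^\top U/n-\Sigma)_{uv}|,$$
and Lemma 2.2 completes the proof. □

**Remark 2.1.** The proof also covers up to $\varepsilon n$ corrupted cells per column at unknown positions. One minimizes $N$ over all matrices that differ from the clipped data in at most $\varepsilon n$ cells per column. Then (2.6) holds with $\min\{1,2\varepsilon\}$ in place of $\hat\varepsilon$.

**Remark 2.2.** For centered data, the proof uses independence but not identical distribution. Suppose the data are first masked by a known pattern that is independent of them and has all pair counts at least $\kappa n$. One can treat the masked cells as observed zeros and rescale the entries of (2.1). The bound is then multiplied by $1/\kappa$, and $\hat\varepsilon$ counts only the further deletions.

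## 3. Convergence rates in terms of probability

The error of $\tilde\Sigma$ need not be of order $\lambda$ in every entry, so we replace thresholding by a mask. Let $\mathcal K_s$ consist of the symmetric matrices with entries in $[0,1]$ and row sums at most $s$. Define
$$\hat K\in\arg\min_{K\in\mathcal K_s}\|(1-K)\circ\tilde\Sigma\|_{\mathcal B},\qquad\hat\Sigma=\hat K\circ\tilde\Sigma,\tag{3.1}$$
where $1-K$ is taken entrywise. The three rates are
$$r_2(\varepsilon)=s\lambda+\sqrt s\rho_1(\varepsilon),\qquad r_f(\varepsilon)=\sqrt s\lambda+\rho_1(\varepsilon),\qquad r_1(\varepsilon)=s\lambda+\sqrt s\rho_s(\varepsilon).$$

**Lemma 3.1.** *If $K\in\mathcal K_s$ and $A\in\mathcal B$, then $\|K\circ A\|_\omega\le2r_\omega(\hat\varepsilon)$ for $\omega\in\{2,f,1\}$.*

*Proof.* Take $M$ from Definition 2.1(i). By the Cauchy–Schwarz inequality,
$$|(K\circ M)x|_2^2\le\sum_u\rho_1^2\sum_vk_{uv}^2x_v^2\le s\rho_1^2|x|_2^2 .$$
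Also $\|K\circ M\|_f\le\rho_1$, $\|K\|_2\le s$ and $\|K\|_f\le\sqrt s$. The entries of $K\circ A$ are dominated in absolute value by those of $\lambda K+K\circ M+(K\circ M)^\top$. This proves the cases $\omega=2,f$. The case $\omega=1$ follows from Definition 2.1(ii) with $j=s$. □

**Theorem 3.1.** *Suppose Assumption 1.1 holds and $\Sigma\in\mathcal H(s)$. Then, for every missing pattern and $\omega\in\{2,f,1\}$,*
$$\|\hat\Sigma-\Sigma\|_\omega\le7(\Lambda+1)\,r_\omega(\hat\varepsilon).\tag{3.2}$$
*In particular, for $L\ge1$ and with probability at least $1-C_0p^{-L}$,*
$$\|\hat\Sigma-\Sigma\|_2\le CL^2\Big(s\sqrt{\frac{\log p}n}+\sqrt s\,\hat\varepsilon^{1-2/q}\Big),$$
*even if the pattern is chosen after seeing the whole sample.*

*Proof.* Let $G=(\mathbf 1\{|\sigma_{uv}|>\lambda\})$ and $\Sigma_0=G\circ\Sigma$. Then $G\in\mathcal K_s$. The matrix $\Sigma-\Sigma_0$ has entries bounded by $\lambda$ and absolute row sums bounded by $s\lambda$. Hence $\|\Sigma-\Sigma_0\|_\omega\le r_\omega(\hat\varepsilon)$, and $E=\tilde\Sigma-\Sigma_0$ satisfies $\|E\|_{\mathcal B}\le\Lambda+1$.

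Put $F=(1-\hat K)\circ\tilde\Sigma$. By (3.1),
$$\|F\|_{\mathcal B}\le\|(1-G)\circ\tilde\Sigma\|_{\mathcal B}=\|(1-G)\circ E\|_{\mathcal B}\le\Lambda+1.$$
Checking separately the entries where $G$ equals 1 and 0, we find
$$\hat\Sigma-\Sigma_0=G\circ(E-F)+\hat K\circ(1-G)\circ E.$$
Lemma 3.1 now gives (3.2), and Theorem 2.1 gives the probability bound. □

**Remark 3.1.** The probability bound can be attained without knowing $s$. Among symmetric $K$ with entries in $[0,1]$, minimize $\|K\|_1$ subject to $\|(1-K)\circ\tilde\Sigma\|_{\mathcal B}\le C_0L^2+1$. When $\Lambda\le C_0L^2$, the matrix $G$ is feasible. The minimizer then lies in $\mathcal K_s$, and the same proof applies.

## 4. Minimax rates in terms of expectation

Let $\mathcal P(s,\varepsilon)$ contain all joint laws of $(X,S)$ such that Assumption 1.1 holds, $\Sigma\in\mathcal H(s)$, and $\mathbb P\{S_u=0\}\le\varepsilon$ for every $u$. For $n$ i.i.d. incomplete samples, define
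$$\mathcal R_\omega=\inf_{\check\Sigma}\ \sup_{\mathcal P(s,\varepsilon)}\mathbb E\|\check\Sigma-\Sigma\|_\omega .$$

**Theorem 4.1.** *Fix $q\ge4$ and $\gamma<1/2$. Suppose $p\ge p_0(\gamma)$, $3\le s\le p^\gamma$, $s\lambda\le1$ and $0\le\varepsilon\le1$. Then*
$$\mathcal R_2\asymp s\lambda+\min\{1,\ \sqrt s\,\varepsilon^{1-2/q}\},$$
$$\mathcal R_f\asymp\sqrt s\,\lambda+\varepsilon^{1-2/q},$$
$$\mathcal R_1\asymp s\lambda+\min\big\{\sqrt s,\ s^{\frac{2q-3}{2q-2}}\varepsilon^{1-2/q}\big\},$$
*with constants depending only on $q$ and $\gamma$.*

*The same orders hold when the supremum is restricted to mechanisms that depend on $X$ only through one always observed variable and reveal the whole sample with conditional probability at least $1/2$.*

Thus, in this moment class, assuming missingness at random with positivity does not improve the rates. Below, $m=2\lfloor(p-1)/4\rfloor$, and $\mathbf 1_j\in\mathbb R^m$ is the indicator of the first $j$ coordinates.

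**Lemma 4.1.** *Let $p\ge5$, $\varepsilon>0$ and $1\le j\le m$. Consider an $m\times m$ matrix*
$$B=\tfrac12\rho_1(\varepsilon)H+\tfrac12\rho_j(\varepsilon)\,j^{-1/2}\mathbf 1_jy^\top,\qquad\|H\|_2\le1,\quad|y|_2\le1,$$
*with at most $s-1$ nonzero entries in each row and column. Let $\bar B$ be the $p\times p$ matrix obtained by padding $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ with zeros. Then $\mathcal R_\omega\ge c\|\bar B\|_\omega$, even for the restricted mechanisms of Theorem 4.1.*

*Proof.* We first construct centered vectors $D,V\in\mathbb R^m$ such that, for all $u$ and all unit vectors $z$,
$$\mathbb EDV^\top=B,\qquad\mathbb P\{D_u\ne0\}\le\varepsilon,\qquad\|\langle D,z\rangle\|_{L_q},\ \|\langle V,z\rangle\|_{L_q}\le C_1.\tag{4.1}$$
Let $\zeta_a$ equal $\pm a^{-1/q}$ with probability $a/2$ each, and 0 otherwise. Put
$$\beta=j^{-q/(2q-2)},\qquad\alpha=\tfrac12\min\{1,\varepsilon/\beta\}.$$
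Take independent $\zeta\sim\zeta_{\varepsilon/2}$, $\zeta'\sim\zeta_\alpha$, a Rademacher vector $r$, and a vector $b$ whose first $j$ entries are i.i.d. Bernoulli$(\beta)$ and whose other entries vanish. Set
$$D=\zeta r+\frac{\zeta'b}{\beta\sqrt j},\qquad V=\frac{\rho_1(\varepsilon)}{2\mathbb E\zeta^2}\,\zeta H^\top r+\frac{\rho_j(\varepsilon)}{2\mathbb E\zeta'^2}\,\zeta'y .$$
The first two claims in (4.1) are immediate. Both fractions in $V$ are at most 1, and $\|\zeta\|_{L_q}=\|\zeta'\|_{L_q}=1$. The Marcinkiewicz–Zygmund inequality gives $\|\langle r,z\rangle\|_{L_q}\le C$ and
$$\|\langle b,z\rangle\|_{L_q}\le\beta\sqrt j+C\beta^{1/q}=(1+C)\beta\sqrt j .$$
This proves (4.1).

We now hide the sign of $D$, using a labelling device in the spirit of Robins and Ritov [17]. Let $Q=\operatorname{diag}(\mathbb EDD^\top,\mathbb EVV^\top,0)$, of order $p-1$, and let $g\sim N(0,2C_1^2\mathrm{Id}-Q)$ be independent of $(D,V)$. Let $J$ be an independent uniform label in $\{1,\dots,3k\}$, and fix a set $\mathcal J$ of $k$ labels. Under hypothesis $\pm$, put $\eta=\pm1$ if $J\notin\mathcal J$ and $\eta=\mp1$ if $J\in\mathcal J$. Define
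$$(X_1,\dots,X_{p-1})=c_1\big((\eta D,V,0)+g\big).$$
Let the last coordinate $X_p$ be $c_1$ times an independent random sign times a number in $[1,2]$ that encodes $(J,\operatorname{supp}D)$ injectively. If $J\notin\mathcal J$, delete the coordinates in $\operatorname{supp}D$ with probability $1/2$. In all other cases delete nothing. This mechanism is of the restricted type.

For small $c_1$, Assumption 1.1 holds. The two covariance matrices do not depend on $\mathcal J$. They have the same diagonal and off-diagonal parts $\pm c_1^2\bar B/3$, so they lie in $\mathcal H(s)$.

Choose $\mathcal J$ uniformly at random and let $k\to\infty$. Up to a vanishing error in total variation, the $n$ indicators of $\{J\in\mathcal J\}$ are i.i.d. Bernoulli$(1/3)$ and independent of the labels. Under either hypothesis, each sample is then complete with $\eta=1$, complete with $\eta=-1$, or deprived of $\operatorname{supp}D$, with probability $1/3$ each. In the last case the observation does not depend on $\eta$. Hence the total variation distance between the two mixtures tends to zero, and Le Cam's two-point bound gives the claim. □

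The next lemma adapts the method of Cai and Zhou [2]. We include its proof because our conditions differ from theirs.

**Lemma 4.2.** *Under the conditions of Theorem 4.1, $\mathcal R_2,\mathcal R_1\ge cs\lambda$ and $\mathcal R_f\ge c\sqrt s\lambda$, even for complete data. Here $c$ depends on $q$ and $\gamma$.*

*Proof.* Let $d=\lfloor s/3\rfloor$ and $\delta=c_0\lambda$, where $0<c_0\le1/2$ and $2\gamma+2c_0^2<1$. Take independent uniform permutations $\Pi_1,\dots,\Pi_d$ of $\{1,\dots,m\}$ and independent fair bits $\theta_j$, $j\le m/2$. Let $b_j$ be the indicator vector of $\{\Pi_1(j),\dots,\Pi_d(j)\}$. Given these parameters, let $\xi\sim N(0,\mathrm{Id}_m)$ and
$$V_j=\delta\theta_j\langle b_j,\xi\rangle+(1-\delta^2\theta_j|b_j|_1)^{1/2}g_j,$$
with independent standard normal $g_j$. Let $X$ consist of $\xi$, $V$ and further independent standard normal coordinates, all multiplied by a small constant.

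Before scaling, the covariance matrix has unit diagonal. Each row has at most $d$ entries $\delta$ linking $\xi$ with $V$, and its remaining off-diagonal entries sum to at most $\delta^2d^2$. Its spectral norm is therefore bounded, and $1+d+\delta^2d^2/\lambda\le s$. So these laws belong to $\mathcal P(s,0)$.

Fix $j$ and condition on $\theta_{j'}$ and $\Pi_1(j'),\dots,\Pi_d(j')$ for all other $j'\le m/2$. The values $\Pi_1(j),\dots,\Pi_d(j)$ remain independent, and each is uniform on more than $m/2$ points. Let $\ell_b$ be the likelihood ratio of $(\theta_j,b_j)=(1,b)$ against $\theta_j=0$. A Gaussian integral gives
$$\mathbb E_0\ell_b\ell_{b'}=(1-\delta^2\langle b,b'\rangle)^{-n}\le p^{2c_0^2\langle b,b'\rangle}.$$
Hence the $\chi^2$ divergence of the mixture under $\theta_j=1$ from the law under $\theta_j=0$ is at most
$$(1+2dp^{2c_0^2}/m)^d-1=o(1)\qquad(p\to\infty).$$
Moreover, $|b_j|_1=d$ except with probability at most $d^2/m=o(1)$. So every estimator of $\theta_j|b_j|_1$ has Bayes absolute error at least $cd$, and every estimator of $\theta_j|b_j|_2$ has Bayes absolute error at least $c\sqrt d$.

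Let $E$, with rows $E_j$, be the error in the block whose true rows are proportional to $\delta\theta_jb_j$. Then
$$\min\{\|E\|_2,\|E\|_1\}\ge m^{-1}\sum_j|\langle E_j,\mathbf 1_m\rangle|,\qquad\|E\|_F\ge m^{-1/2}\sum_j|E_j|_2 .$$
Taking expectations proves the lemma. □

*Proof of Theorem 4.1.* For the upper bounds, (2.2) and a union bound give
$$\mathbb E(\hat\varepsilon-2\varepsilon)_+\le C\lambda^2.\tag{4.2}$$
Since $\hat\varepsilon^{1-2/q}\le(2\varepsilon)^{1-2/q}+(\hat\varepsilon-2\varepsilon)_+^{1/2}$, it follows that $\mathbb Er_\omega(\hat\varepsilon)^2\le Cr_\omega(\varepsilon)^2$. Theorem 2.1 gives $\mathbb E\Lambda^2\le C$. By (3.2) and the Cauchy–Schwarz inequality, $\mathcal R_\omega\le Cr_\omega(\varepsilon)$. The zero estimator shows that $\mathcal R_2\le1$.

For the lower bounds, Lemma 4.2 supplies the terms containing $\lambda$. In Lemma 4.1, the choice $H=\mathrm{Id}$, $y=0$ gives $\mathcal R_f\ge c\rho_1(\varepsilon)$. The choice $H=0$, $j=s-1$, $y=e_1$ gives $\mathcal R_1\ge c\sqrt s\rho_s(\varepsilon)$.

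The spectral norm needs both parts of Lemma 4.1. Let $d=s-1$. Marcus et al. [18] proved that, for every $m$ and $d\ge3$, some sum $A$ of $d$ permutation matrices of order $m$ satisfies
$$\big\|A-(d/m)\mathbf 1_m\mathbf 1_m^\top\big\|_2\le2\sqrt{d-1}.$$
For $d=2$, this holds with $A=2\,\mathrm{Id}$. Consequently,
$$B=\tfrac14\min\{\rho_1(\varepsilon)/\sqrt d,\ \rho_m(\varepsilon)/d\}\,A$$
has the form required in Lemma 4.1, with $j=m$. As $\|A\|_2=d$,
$$\mathcal R_2\ge c\min\{\sqrt s\rho_1(\varepsilon),\ \rho_m(\varepsilon)\}.\tag{4.3}$$
Finally, $m^{(q-2)/(2q-2)}\ge m^{1/3}\ge c\sqrt s$, so (4.3) is the required bound. □

**Remark 4.1.** A single dense block of size $s$ cannot give (4.3). Suppose two laws in dimension $j$ satisfy Assumption 1.1 and produce the same observed law. Couple them to agree on the observed coordinates, and subtract an independent copy. Their difference $D$ and sum $W$ then satisfy $\mathbb E|\langle D,z\rangle|\le C\sqrt j\,\varepsilon^{1-1/q}$ for unit $z$. Splitting according to the size of $|\langle W,z\rangle|$, as in the proof of Theorem 2.1, shows that the covariance matrices are within $C\rho_j(\varepsilon)$ in spectral norm. A similar estimate appears for Wasserstein perturbations in [15].

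For $q=4$ and $j=s$, this bound is only $s^{1/3}\sqrt\varepsilon$. The rate $s^{1/2}\sqrt\varepsilon$ arises because a sparse expander is the sum of two dense matrices, each of which can be hidden.

**Remark 4.2.** Suppose only the coordinates have bounded $q$-th moments. Take $X=(\pm\zeta_\varepsilon\mathbf 1,\zeta_\varepsilon\mathbf 1,0)$ with two blocks of length $\lfloor s/2\rfloor$, and delete the first block when it is nonzero. The two signs give identical observations, so the spectral risk is at least $cs\varepsilon^{1-2/q}$.

Call an estimator *pairwise* if its $(u,v)$ entry depends only on the incomplete columns $u$ and $v$. The thresholding estimators of [4, 5] are pairwise for any deterministic choice of their tuning constants.

**Theorem 4.2.** *Let $q\ge4$, $2\le s\le p$ and $0<\varepsilon\le1$, and put $\Delta=\min\{1,s^{\frac{q-2}{q-1}}\varepsilon^{1-2/q}\}$. For every $n$ and every pairwise estimator $\check\Sigma$,*
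$$\sup_{\mathcal P(s,\varepsilon)}\mathbb E\|\check\Sigma-\Sigma\|_2\ge c\Delta,\qquad\sup_{\mathcal P(s,\varepsilon)}\mathbb E\|\check\Sigma-\Sigma\|_f\ge c\Delta/\sqrt s .$$

*Proof.* Put
$$\beta=\tfrac12s^{-1/(q-1)},\qquad\alpha=\tfrac12\min\{1,s^{q/(q-1)}\varepsilon\},\qquad h=\alpha^{-1/q}.$$
A block of $s$ variables is in state 1 with probability $\alpha$, is in state 2 with probability $\alpha/s$, and is zero otherwise. Deletions occur only in state 2, independently with probability $\beta$ for each coordinate. Thus each coordinate is missing with probability $\alpha\beta/s\le\varepsilon$. With an independent random sign $\eta$, define two laws.

- **Law A.** In state 1, given $\eta$, the coordinates are i.i.d. on $\{\pm h\}$ with mean $\eta h(1-\beta)/\sqrt s$. In state 2 they are i.i.d. uniform on $\{\pm h\}$ and independent of the deletions.
- **Law B.** In state 1 the coordinates are i.i.d. uniform on $\{\pm h\}$. In state 2 the observed ones equal $\eta h$ and the deleted ones equal $-\eta h(1-\beta)/\beta$.

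Given the state and $\eta$, the coordinates are independent, and their mean vector has length at most $h$. Since $\alpha h^q=1$ and $\beta^{1-q}/s=2^{q-1}$, the Marcinkiewicz–Zygmund inequality bounds the $q$-th moment of every unit projection by a constant. Take $\lfloor p/s\rfloor$ independent blocks, fill the remaining coordinates with independent signs, and scale by a small constant. Both laws then lie in $\mathcal P(s,\varepsilon)$.

Consider two coordinates of one block before scaling. Under either law, they are both observed with values $(xh,yh)$, $x,y=\pm1$, with probability
$$\frac\alpha4+\frac{\alpha(1-\beta)^2}{4s}(1+xy).$$
When exactly one is missing, the other is uniform on $\{\pm h\}$ under both laws. Hence every pair of incomplete columns has the same distribution under A and B. If the risks are finite, it follows that $\mathbb E_A\check\Sigma=\mathbb E_B\check\Sigma$. By Jensen's inequality, one of the two risks is at least $\|\Sigma_A-\Sigma_B\|_\omega/2$.

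Within a block, the off-diagonal covariances before scaling equal $\alpha^{1-2/q}(1-\beta)^2/s$ under A and zero under B. This gives the Frobenius bound. The diagonal of $\Sigma_A-\Sigma_B$ is constant within the block, so two eigenvalues of that block differ by $\alpha^{1-2/q}(1-\beta)^2$. This gives the spectral bound. □

For $q=4$ and $s\lambda^2\le\varepsilon\le s^{-4/3}$, every pairwise estimator therefore loses a factor of order at least $s^{1/6}$ under both norms.

## 5. A polynomial-time estimator

We use the relaxation of sparse unit vectors from d'Aspremont et al. [19], which was applied to robust estimation in [20]:
$$\mathcal Q_s=\Big\{Z\succeq0:\ \operatorname{tr}Z\le1,\ \sum_{u,v}|Z_{uv}|\le s\Big\}.$$
Take differences as in Section 2 and clip at $T=\lambda^{-1/2}$. Fill in the missing cells with values in $[-T,T]$ so as to minimize
$$\Psi(Y)=\max_u\max_{Z\in\mathcal Q_s}\frac1n\sum_{i\in I_u}Y_i^\top ZY_i,$$
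where $Y_i$ is the $i$-th row, and form the pilot estimator as before. Let $\mathcal B'$ be defined by Definition 2.1(i) alone, with $(\lambda,\rho_1)$ replaced by $(s^{-1/2},1)$. Let $\hat\Sigma'$ be given by (3.1) with this pilot estimator and the norm $\|\cdot\|_{\mathcal B'}$.

By duality,
$$\max_{Z\in\mathcal Q_s}\operatorname{tr}(ZQ)=\min\{a+sb:\ a\ge0,\ Q\preceq a\,\mathrm{Id}+B,\ \max|B_{uv}|\le b\}.$$
Taking Schur complements, the imputation becomes a semidefinite program of polynomial size. The mask is found by a second-order cone program. Additive accuracy $1/n$ in both objectives is enough for the next theorem. Neither program uses $q$ or $\varepsilon$.

**Theorem 5.1.** *For every $q\ge4$ and every law in $\mathcal P(s,\varepsilon)$,*
$$\mathbb E\|\hat\Sigma'-\Sigma\|_2\le C\sqrt s\,(\varepsilon^{1-2/q}+s\lambda),\q\quad\mathbb E\|\hat\Sigma'-\Sigma\|_f\le C(\varepsilon^{1-2/q}+s\lambda).$$
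*Under the conditions of Theorem 4.1, these are the minimax orders when $s\lambda\le\varepsilon^{1-2/q}\le s^{-1/2}$.*

*Proof.* Assume that $X$ is centered, and use the notation of (2.5). The function $\sqrt\Psi$ is a seminorm, so $\Psi(D),\Psi(W)\le4\Psi(U)$. For a unit vector $z$ with at most $s$ nonzero entries, both $e_ue_u^\top$ and $zz^\top$ lie in $\mathcal Q_s$. Thus
$$|e_u^\top Rz|\le\sqrt{\Psi(D)\Psi(W)}\le4\Psi(U).$$
The $s$ largest entries of each row of $R$ therefore have Euclidean norm at most $4\Psi(U)$, and the others are bounded by $4\Psi(U)/\sqrt s$. Hence $\|(R+R^\top)/2\|_{\mathcal B'}\le4\Psi(U)$.

For $K\in\mathcal K_s$ and $A\in\mathcal B'$, the proof of Lemma 3.1 gives $\|K\circ A\|_2\le3\sqrt s$ and $\|K\circ A\|_f\le3$. Repeat the proof of Theorem 3.1, using the first claim of Lemma 2.2 with $q=4$. The two risks are then at most $C\sqrt s$ and $C$ times $\mathbb E\Psi(U)+\sqrt s\lambda$, respectively.

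It remains to bound $\mathbb E\Psi(U)$. For $\tau=(\varepsilon+\lambda^2)^{-2/q}$,
$$\Psi(U)\le\hat\varepsilon\tau+\sup_{Z\in\mathcal Q_s}\frac1n\sum_i(U_i^\top ZU_i-\tau)_+ .$$
Assumption 1.1 implies $\|X^\top ZX\|_{L_{q/2}}\le1$. By (2.3), each summand has mean at most $\tau^{1-q/2}+\sqrt2s\lambda$. Symmetrization, contraction and Bernstein's inequality bound the expected supremum of the centered sum by
$$Cs\,\mathbb E\max_{u,v}\Big|\frac1n\sum_i\eta_iU_{iu}U_{iv}\Big|\le Cs\lambda,$$
where the $\eta_i$ are independent signs. Together with (4.2), this gives $\mathbb E\Psi(U)\le C(\varepsilon^{1-2/q}+s\lambda)$. □

## 6. Conclusions

Under a moment bound on all projections and in the range of Theorem 4.1, we have determined the minimax cost of an arbitrary missing mechanism for sparse covariance estimation under three norms. Pairwise estimators do not attain the spectral and Frobenius rates in general, while imputation followed by a sparse mask does.

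Two questions remain open. We do not know whether the rates can be attained in polynomial time for all $\varepsilon$. We have also not determined the minimax risk for $s$ of order $\sqrt p$ or larger.

## Appendix

The proof of Lemma 2.1 combines Maurey's sampling method [21] with the conditional mutual information bound of Steinke and Zakynthinou [22]. Multiscale information bounds were introduced in [23]. Here the sampling is iterated, so that the information costs of all scales together are of order $\log p$.

*Proof of Lemma 2.1.* By monotone convergence, we may assume that $\mathcal Z$ is finite. We may also assume $m_4>0$.

Let $\mathbf U=(U_i^0,U_i^1)_{i\le n}$ contain two independent copies of each $U_i$, and let $b\in\{0,1\}^n$ be independent and uniform. Regard $(U_i^{b_i})$ as the sample, and let $z^*$ maximize $\Phi$ for this sample. Write $z^*$ as the mean of a probability distribution $\pi$ on $\{\pm e_1,\dots,\pm e_p\}$, chosen as a function of $z^*$.

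**Step 1: iterated sampling.** Fix $J$ with $2^J\ge n$, and put $V_{J+1}=b$ and $\pi_{J+1}=\pi$. For $l=J,\dots,0$, let $V_l$ consist of $2^l$ fresh independent draws from $\pi_{l+1}$, and set
$$\pi_l=\mathbb E[\pi_{l+1}\mid\mathbf U,V_l].$$
Let $V_{-1}$ be empty and $\pi_{-1}=\mathbb E[\pi\mid\mathbf U]$. Given $\mathbf U$, the sequence $V_{J+1},\dots,V_{-1}$ is a Markov chain. Therefore $\pi_l=\mathbb E[\pi\mid\mathbf U,V_{-1},\dots,V_l]$ is a martingale in $l$.

Let $h_l$ be the expected Shannon entropy of $\pi_l$. Then $\log(2p)\ge h_{-1}\ge\dots\ge h_{J+1}\ge0$, and
$$\mathbb E\,\mathrm{KL}(\pi_{l+1}\,\|\,\pi_{l-1})=h_{l-1}-h_{l+1}.$$

Write $\mathcal I$ for mutual information. Put $\mathcal I_l=\mathcal I(V_l;V_{l+1}\mid\mathbf U)$, so that $\mathcal I_{-1}=0$. For $0\le l\le J$, let $V'$ have the conditional law of $V_{l-1}$ given $(\mathbf U,V_{l+1})$ and be conditionally independent of $V_l$. By the chain rule,
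$$\mathcal I_l\le\mathcal I(V';V_{l+1}\mid\mathbf U)+\mathcal I(V_l;V_{l+1}\mid\mathbf U,V').$$
The first term is at most $\mathcal I_{l-1}$ by data processing. For the second, compare the conditional law $\pi_{l+1}^{\otimes2^l}$ of $V_l$ with $\pi_{l-1}^{\otimes2^l}$ evaluated at $(\mathbf U,V')$. This bounds it by $2^l(h_{l-1}-h_{l+1})$. Consequently,
$$\mathcal I_l\le\sum_{k=0}^l2^k(h_{k-1}-h_{k+1}),\qquad\text{so}\qquad\sum_{l=0}^J2^{-l}\mathcal I_l\le4\log(2p).\tag{A.1}$$
Data processing also gives $\mathcal I(V_l;b\mid\mathbf U)\le\mathcal I_l$.

**Step 2: approximation.** Let $z_l$ be the mean of $\pi_l$, and let $\bar V_l$ be the average of the points in $V_l$. Choose $\iota\in\{1,\dots,n\}$ and $\kappa\in\{0,1\}$ uniformly and independently of everything else, and put $O=U_\iota^\kappa$. Let $\xi=\langle O,e\rangle$, where $e$ is a fresh draw from $\pi_{-1}$. Then $\mathbb E\xi^4\le m_4^4$.

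Let $\psi$ be an odd function applied coordinatewise, and let $r\in\{2,8\}$. For $0\le l\le J$,
$$\|\langle\psi(O),z_{l+1}-z_l\rangle\|_{L_r}\le2\|\langle\psi(O),z_{l+1}-\bar V_l\rangle\|_{L_r}\le C2^{-l/2}\|\psi(\xi)\|_{L_r}.$$
The first inequality follows by conditioning on $(\mathbf U,V_l,\iota,\kappa)$. The second follows from the Marcinkiewicz–Zygmund inequality and $\mathbb E[\pi_{l+1}\mid\mathbf U]=\pi_{-1}$. For $l=-1$, the same final bound follows from Jensen's inequality. Summing over the scales gives
$$\|\langle\psi(O),z^*-z_l\rangle\|_{L_r}\le C2^{-l/2}\|\psi(\xi)\|_{L_r},\qquad-1\le l\le J .$$

For $t>0$, put $w=2^{l/2}t$. Apply this bound with $\psi(x)=x\mathbf 1\{|x|>w\}$ and $r=2$, and with $\psi(x)=x\mathbf 1\{|x|\le w\}$ and $r=8$. Markov's inequality yields
$$\mathbb P\{|\langle O,z^*-z_l\rangle|>t\}\le CF(2^{l/2}t),\tag{A.2}$$
where $F(w)=\mathbb E\min\{(\xi/w)^2,(\xi/w)^8\}$. The function $F$ is nonincreasing, and
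$$\int_0^\infty w^3F(w)\,dw=\tfrac34\mathbb E\xi^4\le m_4^4.\tag{A.3}$$

**Step 3: comparison with the unused sample.** Put $O^+=U_\iota^{b_\iota}$ and $O^-=U_\iota^{1-b_\iota}$. For $k\in\{0,1\}$, let
$$f_i^k=\mathbf 1\{|\langle U_i^k,z_l\rangle|>\tau+2t\},$$
which is a function of $(\mathbf U,V_l)$. If $b$ were independent of $V_l$ given $\mathbf U$, then
$$\exp\Big\{\sum_i\big(f_i^{b_i}\log\tfrac32-f_i^{1-b_i}\log2\big)\Big\}$$
would have expectation at most 1. The Donsker–Varadhan inequality therefore gives
$$\mathbb P\{|\langle O^+,z_l\rangle|>\tau+2t\}\le2\,\mathbb P\{|\langle O^-,z_l\rangle|>\tau+2t\}+3\mathcal I_l/n .$$
The vector $O$ is an equal mixture of $O^+$ and $O^-$, so (A.2) holds for each of them with $C$ doubled. Hence, for $-1\le l\le J$,
$$\mathbb P\{|\langle O^+,z^*\rangle|>\tau+3t\}\le2\,\mathbb P\{|\langle O^-,z^*\rangle|>\tau+t\}+CF(2^{l/2}t)+3\mathcal I_l/n.\tag{A.4}$$

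**Step 4: integration.** Fix $t_0>0$, and let $l(t)$ be the least integer $l\ge-1$ with $2^l\ge(t_0/t)^{4/3}$. Use (A.4) with $l=l(t)$ when $l(t)\le J$, and bound its left side by 1 otherwise. Multiply by $\frac43t^{1/3}$ and integrate over $t>0$.

The left side becomes $3^{-4/3}\,\mathbb E\sup_{\mathcal Z}\Phi$. Since $O^-$ is independent of $z^*$, the first term on the right contributes at most $2\sup_{\mathcal Z}\mathbb E\Phi$.

As $2^{l(t)/2}t\ge t_0^{2/3}t^{1/3}$, (A.3) gives
$$\int_0^\infty t^{1/3}F(2^{l(t)/2}t)\,dt\le3t_0^{-8/3}m_4^4 .$$
For $l\ge0$, the equality $l(t)=l$ implies $t^{4/3}<2^{1-l}t_0^{4/3}$. By (A.1), the information terms contribute at most $Ct_0^{4/3}\log(2p)/n$. The range $l(t)>J$ contributes at most $t_0^{4/3}/n$. Altogether,
$$\mathbb E\sup_{\mathcal Z}\Phi\le C\sup_{\mathcal Z}\mathbb E\Phi+Ct_0^{-8/3}m_4^4+Ct_0^{4/3}\frac{\log(2p)}n .$$
The choice $t_0=m_4\,(n/\log(2p))^{1/4}$ completes the proof. □
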